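# Multicolor Ramsey Numbers of Small Cliques: Reaching the Square Root of the Pigeonhole Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $R_k(s)$ be the least $n$ such that every $k$-coloring of the edges of the complete graph on $n$ vertices contains a monochromatic clique on $s$ vertices. The pigeonhole principle gives $R_k(s)\le k^{(s-2)k+1}$. We prove that
$$R_k(s)>\left(\frac{c\sqrt k}{\log^4 k}\right)^{(s-2)k}\qquad\text{for } s=3,4,5,$$
where $c>0$ is an absolute constant. In particular, $R_k(4)\ge k^{(1-o(1))k}$ and $R_k(5)\ge k^{(3/2-o(1))k}$. Earlier published constructions give the exponents $1/3$ and $2/3$ in place of $1$ and $3/2$. For each of the three cliques, $\log R_k(s)$ is now determined within a factor of $2+o(1)$. The proof combines the halving algorithm for identifying an unknown entity with a non-symmetric bilinear form over a finite field. As a by-product, the directed and undirected inverse Ramsey numbers arising in the analysis of decision trees differ by a factor of at most $2+o(1)$.

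**Categories and Subject Descriptors:** G.2 [Discrete Mathematics]: Combinatorics, Graph Theory

**General Terms:** Theory

**Keywords:** Ramsey theory, Tabular partition, Halving algorithm

## 1. INTRODUCTION

Chakaravarthy, Pandit, Roy, Awasthi and Mohania [3] analyzed a greedy algorithm that builds decision trees from tables with multi-valued attributes. Their approximation ratio contains a Ramsey-theoretic factor. It is the number $r_K$ of colors needed to color the pairs of $K$ attribute values without a monochromatic triangle. The factor can be replaced by a directed variant $\widetilde r_K$, and a pigeonhole argument limits how small either can be. This leads to the question of how close an edge coloring with many colors can come to the pigeonhole bound. We study that question for triangles and, principally, for the next two cliques.

**Multicolor Ramsey Numbers - Problem Statement.** Let $R_k(s)$ be the least $n$ such that every $k$-coloring of the edges of the complete graph on $n$ vertices has a monochromatic clique on $s$ vertices. We fix $s$ and let $k$ grow. A bound of the form $k^{(\theta+o(1))k}$ is said to have *exponent* $\theta$. The problem is to find the true exponent of $R_k(s)$.

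**Previous results.** The argument of Schur [8] and of Erdős and Szekeres [5] gives an upper bound with exponent $s-2$. For a long time all lower bounds were exponential in $k$, and Erdős conjectured that $R_k(3)$ is exponential. A construction of OpenAI [7] disproved the conjecture, with exponent $1/3$. The same exponent follows for $s=4$. The lexicographic product of a triangle-free coloring with itself (cf. [1]) gives exponent $2/3$ for $s=5$. Yang and Mao [9] proved that $R_k(s)>k^{sk/80}$ for all $k\ge2$ and $s\ge3$.

**Our results.** We reach the square root of the upper bound, up to logarithmic factors in the base.

**Theorem 1.1.** *There is a constant $c>0$ such that, for $s\in\{3,4,5\}$ and all $k\ge 2$,*
$$R_k(s)>\left(\frac{c\sqrt k}{\log^4 k}\right)^{(s-2)k}.$$

The following table compares the exponents.

| Clique size | Earlier lower bound | Theorem 1.1 | Upper bound |
|---|---|---|---|
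| $s=3$ | $1/3$ [7] | $1/2$ | $1$ |
| $s=4$ | $1/3$ [7] | $1$ | $2$ |
| $s=5$ | $2/3$ [1, 7] | $3/2$ | $3$ |

The cases $s=4$ and $s=5$ are the main contribution. We do not close the remaining factor of two, and our proof does not extend to $s\ge6$.

**Connections to Tabular Partitions.** It is asked in [3] whether $\widetilde r_n=r_n$ for all $n$. We do not settle this question. The case $s=3$ of our theorem gives the approximate answer $\widetilde r_n\le r_n\le(2+o(1))\widetilde r_n$; see Section 5.

**Techniques and Related Work.** Our starting point is the first construction of Yang and Mao [9, Section 3.2]. From it we take the following framework:

- Vertices are arrays, and each row owns a set of colors.
- Successive deletions attach a word to each such color.
- A vertex encodes information about its later rows in guesses about these words.
- Edges on which all guesses fail receive colors shared among the rows.

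Deleted palettes and guessing also underlie [7]. The codes used for guessing go back to zero-error list decoding [4] and to hat guessing [2].

Two ingredients are new. The first is the treatment of the shared colors. In [9], a list of $\ell$ possible messages requires about $\ell$ alternative shared colors, which makes the messages long. We place the shared colors on lines in the array and run the halving algorithm [6] on the list. Then $O(\log\ell)$ alternatives suffice.

The second is the function that the vertices guess. Each letter of a word contributes $1/2$ to our exponent. For $s=4$ and $s=5$, the function in [9, Claim 1] allows words of length one and two, respectively. We give an algebraic function allowing length $s-2$, which is best possible. Bounding cliques by linear independence is a familiar device; see, for example, the argument of Bradač reproduced in [9, Lemma 2.1]. Here the independence has to hold for arbitrary guesses.

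## 2. PRELIMINARIES

We write $\log$ for the logarithm to base two, and $[a]=\{1,\dots,a\}$. For completeness, we recall the upper bound.

**Proposition 2.1.** *For $k\ge2$ and $s\ge3$, $R_k(s)\le k^{(s-2)k+1}$.*

*Proof.* Put $m=(s-2)k+1$ and start with $k^m$ vertices. Pick a vertex, pass to its largest monochromatic neighborhood, and repeat. After $i$ steps at least $k^{m-i}$ vertices remain. After $m$ steps some color has been used $s-1$ times. The corresponding picked vertices, together with any remaining vertex, form a monochromatic clique. □

Let $q$ be an odd prime. We identify $\mathbb F_q$ with $\{0,1,\dots,q-1\}$ and order its elements as integers. The elements of $\mathbb F_q^g$ are called *words*. For words $a$ and $b$, we write $a\prec_j b$ if they first differ in coordinate $j$ and $a_j<b_j$. We write $a\prec b$ if this holds for some $j$.

**Definition 2.2 (Consistent Sets).** *A comparison function on $\mathbb F_q^g$ assigns a value $F(a,b)\in\mathbb F_q$ to each pair $a\prec b$. A set $S$ of words is consistent if $F(a,b)=F(a,b')$ whenever $a,b,b'\in S$ satisfy $a\prec_j b$ and $a\prec_j b'$ for the same $j$.*

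Every subset of a consistent set is consistent.

**Remark.** The zero word and the $g$ unit vectors form a consistent set for every $F$. So no comparison function can keep all consistent sets below size $g+1$.

## 3. THE COLORING AND ITS ANALYSIS

In this section we turn any comparison function into an edge coloring.

**Theorem 3.1.** *Fix $g\ge1$ and $s\ge3$. Suppose that for every odd prime $q$ there is a comparison function on $\mathbb F_q^g$ with no consistent set of size $s$. Then there is a constant $c_g>0$ such that, for all $k\ge2$,*
$$R_k(s)>\left(\frac{c_g\sqrt k}{\log^4k}\right)^{gk}.$$

By decreasing $c_g$, we may assume that $k$ is large in terms of $g$.

### 3.1 Parameters

Let $L=\lceil\log k\rceil$; we assume $L\ge2g$. By Bertrand's postulate, there is a prime $q$ with
$$\frac{\sqrt k}{6L^4}\le q\le\frac{\sqrt k}{3L^4}.$$
Since $k$ is large, $q>4e$. Fix a comparison function $F$ on $\mathbb F_q^g$ as in the theorem. The other parameters are as follows.

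| Parameter | Value | Role |
|---|---|---|
| $H$ | $L^3$ | number of rows |
| $J$ | $2L$ | number of slopes |
| $M$ | $JH$ | length of a message |
| $t$ | $2qM$ | guesses made by each end of an edge |
| $T$ | $\lfloor k/(q(L^3+2gL^2))\rfloor$ | number of groups of labels |
| $w$ | $qT$ | colors owned by a row |
| $n$ | $gwL$ | bits in a row |

We will use three facts:
$$T\ge tL,\qquad Hw+Jn\le k,\qquad Hw\ge k\left(1-\frac{2g+1}{L}\right).\tag{1}$$
For the first, the quantity inside the floor defining $T$ is at least $k/(2qL^3)$, which is at least the integer $4qL^5=tL$. The second holds because $Hw+Jn=qT(L^3+2gL^2)$. For the third, we have $Hw\ge k/(1+2g/L)-L^3q$ and $L^3q\le k/L$. Note also that $n\ge t>JH$.

### 3.2 The Vertices

Take $w$ *labels*, ordered arbitrarily and divided into $T$ groups of size $q$. A row records a process with $g$ rounds. Round $j$ starts with all labels present and consists of the *stages* $(j,0),\dots,(j,q-1)$. Each stage deletes one remaining label from every group.

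The choice made at stage $(j,h)$ is a vector in $[q-h]^T$. Its entries give the ranks of the deleted labels among those remaining in their groups. We restrict this vector to a code. For each $m\in[q]$, fix a maximal set $\mathcal C_m\subseteq[m]^T$ with pairwise Hamming distances at least $t$. A Hamming ball of radius $t-1$ has at most $2^Tm^t$ points, so
$$|\mathcal C_m|\ge m^{T-t}2^{-T}.$$

A *row* is a choice of one vector from $\mathcal C_{q-h}$ for every stage $(j,h)$. Let $U$ be the set of rows.

**Proposition 3.2.** $|U|\ge(q/4e)^{gw}$.

*Proof.* We have $q!\ge(q/e)^q$. By (1), we also have $q^{qt}\le2^{Lqt}\le2^w$. Hence the number of choices for one round is at least
$$(q!)^{T-t}2^{-w}\ge(q/e)^w\,q^{-qt}\,2^{-w}\ge(q/4e)^w.\qquad\square$$

For a row $u$ and a label $c$, define the word $W_c(u)\in\mathbb F_q^g$ as follows. Its $j$th coordinate is the value $h$ such that $u$ deletes $c$ at stage $(j,h)$.

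Let $u\ne v$ be rows, and let $(j,h)$ be the first stage at which they differ. The same labels remain in both rows when this stage begins. By the distance of the code, at least $t$ labels are deleted at this stage by $u$ and not by $v$. Let $c_1(u,v),\dots,c_t(u,v)$ be the first $t$ of them. Each such label $c$ satisfies
$$W_c(u)\prec_jW_c(v)\qquad\text{and}\qquad W_c(u)_j=h.\tag{2}$$
We may therefore define the *target vector* $\alpha(u,v)\in\mathbb F_q^t$ by
$$\alpha(u,v)_d=F\bigl(W_c(u),W_c(v)\bigr),\qquad\text{where }c=c_d(u,v).$$
These definitions apply to both ordered pairs $(u,v)$ and $(v,u)$.

We write each row as a string of $n=gqTL$ bits. The stages are listed in order, with $L$ bits for each entry of a choice vector. Bit positions are numbered $0,\dots,n-1$.

The vertex set is $U^H$. Thus a vertex $x=(x_1,\dots,x_H)$ is a binary array with *cells* $(i,p)$, where $i\in[H]$ and $0\le p<n$. Cells are ordered lexicographically. The *separator* of two distinct vertices is the first cell in which they differ.

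### 3.3 Lines, Messages and Predictions

For $0\le\sigma<J$ and $b\in\mathbb Z_n$, the *line* with slope $\sigma$ and intercept $b$ is the set of cells
$$\{(i,p):p\equiv b+\sigma i\pmod n\}.$$
A line has exactly one cell in each row, and every cell lies on $J$ lines. Two distinct lines through a cell have no other cell in common. Indeed, $0<|\sigma-\sigma'|\,|i-i'|<JH<n$ whenever $\sigma\ne\sigma'$ and $i\ne i'$.

Fix a cell $(i,p)$, and consider the cells in rows $i+1,\dots,H$ that lie on a line through it. There are $J(H-i)\le M$ of them. For a vertex $x$, list its bits in these cells in lexicographic order of the cells, and append zeros to reach length $M$. The result is the *message* $\mu_{i,p}(x)\in\{0,1\}^M$.

Messages are turned into guesses by the following standard code (cf. [2, 4] and [9, Lemma 3.2]). Its proof is in the Appendix.

**Lemma 3.3.** *There is a map $f:\{0,1\}^M\to\mathbb F_q^t$ such that, for every $\alpha\in\mathbb F_q^t$, the list*
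$$\Lambda(\alpha)=\{\mu\in\{0,1\}^M: f(\mu)_d\ne\alpha_d\text{ for all }d\in[t]\}$$
*has fewer than $2^L$ members.*

Given a list $\Lambda$ and a message $\mu\in\Lambda$, the *halving algorithm* reads $\mu$ from left to right. Before reading a bit, it predicts the majority value of that bit among the members of $\Lambda$ that agree with the bits read so far. Ties are broken in favor of $0$. A prediction thus depends only on $\Lambda$ and on the preceding bits.

**Lemma 3.4** ([6])**.** *If $\mu\in\Lambda$ and $|\Lambda|<2^L$, then the halving algorithm makes fewer than $L$ mistakes on $\mu$.*

*Proof.* Each mistake eliminates at least half of the members that agreed with the preceding bits. The member $\mu$ is never eliminated. □

### 3.4 The Coloring Procedure

There are two kinds of colors. The *row colors* are the $Hw$ pairs $(i,c)$, where $i\in[H]$ and $c$ is a label. The *line colors* are the $Jn$ lines. By (1), there are at most $k$ colors in total. The coloring is specified in Figure 1. The procedure is run once for each unordered pair, and any choices are made arbitrarily.

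> **Procedure Color$(\{x,y\})$**
>
> **Input:** Two distinct vertices $x,y\in U^H$.
>
> **Output:** A color for the edge $xy$.
>
> 1. Let $(i,p)$ be the separator of $x$ and $y$. Put $u=x_i$ and $v=y_i$.
> 2. If $f(\mu_{i,p}(x))_d=\alpha(u,v)_d$ for some $d$, return the row color $(i,c_d(u,v))$. Call $x$ the *sender* of the edge.
> 3. Otherwise, if $f(\mu_{i,p}(y))_d=\alpha(v,u)_d$ for some $d$, return the row color $(i,c_d(v,u))$. Call $y$ the sender.
> 4. Otherwise, run the halving algorithm on $\mu_{i,p}(x)$ with the list $\Lambda(\alpha(u,v))$, and on $\mu_{i,p}(y)$ with the list $\Lambda(\alpha(v,u))$. Return a line through $(i,p)$ that contains no cell at which either run makes a mistake.

**Figure 1: The coloring procedure**

Step 4 is well defined. If it is reached, then both messages belong to their respective lists. By Lemma 3.4, the two runs together make fewer than $2L=J$ mistakes. Each mistake rules out at most one of the $J$ lines through $(i,p)$, so some line remains.

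The next two lemmas bound the cliques in the two kinds of colors.

**Lemma 3.5.** *No line color contains a triangle.*

**Lemma 3.6.** *No row color contains a clique on $s$ vertices.*

We first deduce the theorem from these lemmas.

**Proof of Theorem 3.1:** The coloring uses at most $k$ colors. Since $s\ge3$, it has no monochromatic clique on $s$ vertices. By Proposition 3.2, by (1), and since $4e<q\le2^L$,
$$R_k(s)>|U|^H\ge\left(\frac q{4e}\right)^{gHw}\ge\left(\frac q{4e}\right)^{gk}q^{-g(2g+1)k/L}\ge\left(\frac{q}{4e\cdot2^{2g+1}}\right)^{gk}.$$
Finally, $L\le2\log k$ gives $q\ge\sqrt k/(96\log^4k)$. □

### 3.5 Analysis of the Color Classes

**Proof of Lemma 3.5:** Suppose that all three edges of a triangle are colored with the line $\ell$. Let $(i,p)$ be the first cell in which the three vertices do not all agree. Since cells hold bits, we can name the vertices $x,x',y$ so that $x$ and $x'$ agree in this cell. Then $(i,p)$ is the separator of both $xy$ and $x'y$. The separator $(i',p')$ of $xx'$ comes later.

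Both separators lie on $\ell$, and $\ell$ has only one cell in each row. Hence $i'>i$, and so $x_i=x'_i$. It follows that the run on $\mu_{i,p}(x)$ for the edge $xy$ and the run on $\mu_{i,p}(x')$ for the edge $x'y$ use the same list $\Lambda(\alpha(x_i,y_i))$.

The cell $(i',p')$ is one of the cells recorded in these messages. The two messages agree on all earlier cells, so the two runs make the same prediction at $(i',p')$. But $x$ and $x'$ differ there. One of the runs therefore makes a mistake at a cell of $\ell$, and Step 4 cannot have returned $\ell$ for that edge. □

**Proof of Lemma 3.6:** Let $Q$ be a clique of color $(i,c)$. Every edge of $Q$ has its separator in row $i$. For $x\in Q$, put $W(x)=W_c(x_i)$. By (2), the two ends of each edge of $Q$ have different words, and the sender is the end with the smaller word. We show that the $|Q|$ words form a consistent set. This gives $|Q|<s$.

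Let $x,y,z\in Q$ be distinct vertices with $W(x)\prec_jW(y)$ and $W(x)\prec_jW(z)$. Put $h=W(x)_j$. Then $x$ is the sender of both $xy$ and $xz$. By (2), each of the rows $y_i$ and $z_i$ first differs from $x_i$ at stage $(j,h)$, and neither deletes $c$ at that stage.

In particular, $y_i$ and $z_i$ agree before stage $(j,h)$. If they differed at that stage, the edge $yz$ could have color $(i,c)$ only if one of them deleted $c$ there. Neither does, so they agree at stage $(j,h)$ as well.

Consequently, $xy$ and $xz$ have the same separator $(i,p)$, and $c_d(x_i,y_i)=c_d(x_i,z_i)$ for every $d$. Let $d$ be the unique index at which this common sequence of labels equals $c$. Both edges received their color from a correct guess of $x$ at index $d$. Hence
$$F(W(x),W(y))=f(\mu_{i,p}(x))_d=F(W(x),W(z)),$$
as required. □

## 4. OPTIMAL COMPARISON FUNCTIONS

In this section we construct comparison functions that match the limit noted after Definition 2.2.

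**Theorem 4.1.** *Let $q$ be an odd prime and let $g\in\{1,2,3\}$. There is a comparison function on $\mathbb F_q^g$ for which every consistent set is affinely independent. In particular, every consistent set has at most $g+1$ words.*

**Proof of Theorem 1.1:** Apply Theorem 3.1 with $g=s-2$. Its hypothesis is supplied by Theorem 4.1. □

### 4.1 A Bilinear Form

The argument needs a bilinear form that stays nondegenerate on subspaces, as a Euclidean inner product does. Over a finite field, every form in three variables has a nonzero vector $z$ with $B(z,z)=0$. We use a non-symmetric form for which these vectors cause no harm.

Fix a non-square $\nu\in\mathbb F_q$. For $x=(x_0,x_1,x_2)$ and $y=(y_0,y_1,y_2)$ in $\mathbb F_q^3$, define
$$B(x,y)=x_0y_0-\nu x_2y_2+x_0y_1-x_1y_0.$$

**Lemma 4.2.** *Let $E$ be a subspace of $\mathbb F_q^3$ that contains a vector $x$ with $x_0\ne0$. If $z\in E$ and $B(y,z)=0$ for all $y\in E$, then $z=0$.*

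*Proof.* Taking $y=z$ gives $z_0^2=\nu z_2^2$. Since $\nu$ is a non-square, $z_0=z_2=0$. Taking $y=x$ now gives $x_0z_1=0$, so $z_1=0$. □

### 4.2 The Comparison Function

For a word $a$ and $j\in[g]$, let $a^{(j)}\in\mathbb F_q^3$ be the vector $(1,a_{j+1},\dots,a_g)$, padded with zeros to length three. This is possible because $g\le3$. For $a\prec_jb$, define
$$F(a,b)=\frac{B\bigl(a^{(j)},b^{(j)}\bigr)}{b_j-a_j}.$$
The denominator is nonzero in $\mathbb F_q$.

**Proof of Theorem 4.1:** Let $S$ be a consistent set. We show by induction on $|S|$ that the vectors $(1,a)\in\mathbb F_q^{g+1}$, for $a\in S$, are linearly independent. This is clear when $|S|\le1$.

Suppose $|S|\ge2$. Let $j$ be the first coordinate that is not constant on $S$, and let $h$ be its smallest value on $S$. Put
$$A=\{a\in S:a_j=h\},\qquad D=S\setminus A.$$
Both sets are nonempty and consistent, so the induction hypothesis applies to each. Moreover, $a\prec_jb$ for all $a\in A$ and $b\in D$. By consistency, each $a\in A$ has a value $\gamma(a)\in\mathbb F_q$ such that
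$$B\bigl(a^{(j)},b^{(j)}\bigr)=\gamma(a)\,(b_j-h)\qquad\text{for all }b\in D.\tag{3}$$

Consider a linear relation
$$\sum_{a\in A}\lambda_a(1,a)=\sum_{b\in D}\lambda_b(1,b).\tag{4}$$
Take the equation for coordinate $j$ of the words, and subtract $h$ times the equation for the leading coordinate. The left side vanishes, so
$$\sum_{b\in D}\lambda_b(b_j-h)=0.\tag{5}$$
Keeping only the leading coordinate and the coordinates after $j$ in (4), we obtain a vector
$$z=\sum_{a\in A}\lambda_a\,a^{(j)}=\sum_{b\in D}\lambda_b\,b^{(j)}.$$

Let $E$ be the span of $\{a^{(j)}:a\in A\}$. The first expression for $z$ shows that $z\in E$. The second, together with (3) and (5), shows that for every $a\in A$,
$$B\bigl(a^{(j)},z\bigr)=\gamma(a)\sum_{b\in D}\lambda_b(b_j-h)=0.$$
Each $a^{(j)}$ has leading coordinate $1$, so Lemma 4.2 gives $z=0$.

Thus $\sum_{a\in A}\lambda_a=0$, and $\sum_{a\in A}\lambda_aa_m=0$ for every $m>j$. The latter equation also holds for $m\le j$, because these coordinates are constant on $A$. So the left side of (4) is zero, and hence so is the right side. By the induction hypothesis for $A$ and for $D$, all the coefficients vanish. □

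## 5. TABULAR PARTITIONS AND DIRECTED RAMSEY NUMBERS

We return to the quantities of [3]. A *tabular partition* of $n$ assigns to each $i\in[n]$ a partition $P_i$ of $[n]\setminus\{i\}$. For $i\ne j$, the part of $P_i$ containing $j$ must be disjoint from the part of $P_j$ containing $i$. The least possible bound on the number of parts in each $P_i$ is the directed inverse Ramsey number $\widetilde r_n$ [3, Theorem 3.12]. The undirected number $r_n$ is the least $k$ with $R_k(3)>n$.

We use two facts from [3]. First, $\widetilde r_n\le r_n$ [3, Proposition 3.13]. Second, $\widetilde r_n\le k$ implies $n\le 1+e\,k!$ [3, Theorem 5.1].

**Corollary 5.1.** *As $n\to\infty$,*
$$(1-o(1))\frac{\log n}{\log\log n}\le\widetilde r_n\le r_n\le(2+o(1))\frac{\log n}{\log\log n}.$$
*In particular, $r_n\le(2+o(1))\widetilde r_n$.*

*Proof.* The first two inequalities follow from the facts above. For the last, fix $\epsilon>0$ and let $k=\lceil(2+\epsilon)\log n/\log\log n\rceil$. Theorem 1.1 gives
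$$\log R_k(3)\ge(1/2-o(1))\,k\log k=(1+\epsilon/2-o(1))\log n.$$
So $R_k(3)>n$ for all large $n$. □

The order of magnitude $\log n/\log\log n$ already follows from [7] or [9].

## 6. CONCLUSION AND OPEN PROBLEMS

We showed that the exponent of $R_k(s)$ lies between $(s-2)/2$ and $s-2$ for $s\le5$. By Theorem 3.1, the same conclusion holds for a larger $s$ if the spaces $\mathbb F_q^{s-2}$ admit comparison functions with no consistent set of size $s$. We do not know whether they do when $s=6$.

A new idea is needed there, because no bilinear form on $\mathbb F_q^4$ has the property in Lemma 4.2. To see this, suppose that $B$ is such a form. Every three-dimensional subspace contains a nonzero $z$ with $B(z,z)=0$, so there are two linearly independent such vectors. For each of them, the property forces $B(x,z)\ne0$ whenever $x_0\ne0$. Hence $B(\cdot,z)$ is a multiple of the coordinate $x_0$. Some nonzero combination $z'$ of the two vectors then satisfies $B(\cdot,z')=0$, which contradicts the property for $E=\mathbb F_q^4$.

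The true exponent remains unknown for every $s\ge3$. The question from [3] of whether $\widetilde r_n=r_n$ also remains open, even in the asymptotic form $r_n=(1+o(1))\widetilde r_n$.

## 7. REFERENCES

[1] H. L. Abbott. A note on Ramsey's theorem. *Canadian Mathematical Bulletin*, 15:9–10, 1972.

[2] N. Alon, O. Ben-Eliezer, C. Shangguan, and I. Tamo. The hat guessing number of graphs. *Journal of Combinatorial Theory, Series B*, 144:119–149, 2020.

[3] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. Mohania. Decision trees for entity identification: Approximation algorithms and hardness results. In *Proc. of the 26th ACM Symposium on Principles of Database Systems*, pages 53–62, 2007.

[4] P. Elias. Zero error capacity under list decoding. *IEEE Transactions on Information Theory*, 34(5):1070–1074, 1988.

[5] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

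[6] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[7] OpenAI. *Ten Advances in Mathematics and Theoretical Computer Science*, chapter on multicolor Ramsey numbers. Manuscript, 2026.

[8] I. Schur. Über die Kongruenz $x^m+y^m\equiv z^m \pmod p$. *Jahresbericht der Deutschen Mathematiker-Vereinigung*, 25:114–117, 1916.

[9] G. Yang and Y. Mao. The logarithm of the multicolour Ramsey number $R_r(k)$ has order of magnitude $rk\log r$. arXiv:2612.46683.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 3.3

Choose all entries $f(\mu)_d$ independently and uniformly from $\mathbb F_q$, and put $m=2^L$. Fix $\alpha\in\mathbb F_q^t$ and a set of $m$ distinct messages. Since $t=2qM$, the probability that all of these messages lie in $\Lambda(\alpha)$ is
$$(1-1/q)^{tm}\le e^{-2Mm}.$$

There are at most $2^{Mm}$ such sets of messages. Since $2q\ln q\le2q^2\le k\le m$, the number of vectors $\alpha$ is
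$$q^t=e^{2qM\ln q}\le e^{Mm}.$$

By the union bound, the probability that some list has at least $m$ members is at most $(2/e)^{Mm}<1$. Hence a suitable map $f$ exists. □
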